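# A SHORT PROOF OF THE ITERATION-COMPLEXITY BOUNDS FOR THE NEWTON PROXIMAL EXTRAGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Svaiter analyzed an inexact Newton proximal extragradient (NPE) method for solvable finite dimensional inclusions $0\in F(x)+H(x)$, where $F$ is monotone with Lipschitz derivative and $H$ is maximal monotone. They obtained a pointwise $O(1/k)$ rate, an ergodic $O(1/k^{3/2})$ rate, and a doubly logarithmic bound on the cost of the stepsize search. This paper gives a short proof of these three theorems, for the same method, under the same hypotheses, and with no loss in the constants. The main simplification concerns the search. One geometric inequality shows that the bisection bracket cannot become narrow, and the same inequality supplies the upper estimate needed for the first bracket. As a by-product, starting each search at the previous stepsize makes the doubly logarithmic factor additive in the total number of subproblems needed to reach a given accuracy in the sense of the $\varepsilon$-enlargement of $F+H$.

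**Key words.** complexity, extragradient, maximal monotone operator, proximal point, Newton methods, line search

**AMS subject classifications.** 90C60, 90C53, 47H05, 47J20, 65K10

## 1. Introduction.

Variational inequalities, saddle point problems, and convex programs all lead to the task of finding a zero of a maximal monotone operator $T$. The basic tool for this task is the proximal point iteration $x_k=(\lambda_kT+I)^{-1}(x_{k-1})$ of Martinet [12] and Rockafellar [16]. Solodov and Svaiter [18] showed that the resolvent may be evaluated with a relative error if an extragradient step follows. The complexity of their hybrid proximal extragradient (HPE) method was determined by Monteiro and Svaiter [14].

In [15], Monteiro and Svaiter treated $T=F+H$, with $F$ smooth, by linearizing $F$ in each proximal subproblem. Their main result on the resulting NPE method has three parts: a pointwise rate [15, Theorem 3.5], an ergodic rate [15, Theorem 3.6], and a bound on the number of subproblems solved in the search for each stepsize [15, Theorem 4.12]. The two rates rest on estimates imported from [14].

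The search takes most of the work. It is analyzed through the function $\varphi(\lambda)=\lambda\|(I+\lambda A)^{-1}(x)-x\|$, where $A$ is the linearized operator. One proves that $\varphi$ is continuous and increasing, bounds its growth by means of the Yosida approximation, and relates it to the computed points. One then constructs an interval of acceptable stepsizes, bounds its length, and shows that every bracket contains it. A perturbation argument for resolvents estimates the first bracket. Altogether, twelve auxiliary statements are devoted to this analysis.

The proof given here uses three short lemmas for the search. We compare the computed points with one another and find that a stepsize rejected as too large is never close to one rejected as too small. Bisection must therefore stop quickly. The function $\varphi$, the continuity argument, and the interval of acceptable stepsizes are not needed, and the existence of an acceptable stepsize comes out as a conclusion. For the two rates, we condense the HPE argument of [18, 14, 15] into one inequality evaluated at two points. Only textbook facts on maximal monotonicity are quoted. The unnumbered summary that closes section 4 of [15] asserts somewhat more than the three theorems imply. We prove the version that they do imply and describe the difference after Corollary 4.5.

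Later work has mostly dealt with the search by changing the method. Bullins and Lai [4] use a binary search of logarithmic cost in a mirror-prox scheme. Adil et al. [1] and Lin and Jordan [11] obtain short analyses by assuming an oracle for a nonlinearly regularized subproblem, which takes over the task of the search. Linearized subproblems are retained in the homotopy method of Alves, Pereira, and Svaiter [2] for variational inequalities, and in the optimistic methods of [9, 8] for saddle point problems. Recent anchored methods [10, 20, 21] improve the complexity exponent from $2/3$ to $2/5$, up to logarithmic factors. These results concern other algorithms. The closest earlier proof of the theorems below that we know of is that of [15] itself.

Section 2 fixes the setting and the notion of approximate solution. Section 3 proves the two rates, and section 4 analyzes the search, which completes the proof. Section 5 contains the by-product on warm starts.

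**Notation.** The space $\mathbb E$ is a finite dimensional real inner product space. We write $\operatorname{Gr}A$ and $\operatorname{Dom}A$ for the graph and the domain of $A:\mathbb E\rightrightarrows\mathbb E$, and $P_\Omega$ for the projection onto a closed convex set $\Omega$. Logarithms without a subscript are natural.

## 2. Approximate Newton solutions.

This section has two subsections. The first describes the problem and recalls some standard facts. The second introduces the approximate solutions used by the method.

### 2.1. The problem and the ε-enlargement.

We study the inclusion $0\in T(x):=F(x)+H(x)$ under the hypotheses of [15]:

- (A.1) $H:\mathbb E\rightrightarrows\mathbb E$ is maximal monotone, and its domain lies in a closed convex set $\Omega$.
- (A.2) On $\Omega$, the map $F$ is monotone and differentiable, and $F'$ is Lipschitz with constant $L>0$.
- (A.3) $T^{-1}(0)\neq\emptyset$.

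For $x\in\mathbb E$, write $x':=P_\Omega(x)$ and $F_{x'}(y):=F(x')+F'(x')(y-x')$. Taylor's formula and the nonexpansiveness of $P_\Omega$ give

$$\|F(y)-F_{x'}(y)\|\le \frac L2\|y-x'\|^2\le\frac L2\|y-x\|^2\qquad\forall y\in\Omega. \tag{1}$$

The $\varepsilon$-enlargement [5] of an operator $A$ is

$$A^\varepsilon(y):=\{v:\ \langle v-w,y-z\rangle\ge-\varepsilon\ \ \forall (z,w)\in\operatorname{Gr}A\}.$$

If $A$ is maximal monotone, then $A^0=A$. The next facts are well known, and the appendix derives them from textbook results.

**PROPOSITION 2.1.** *Let $G$ be $F$ or one of the maps $F_{x'}$, and let $A=G+H$. Then:*

(a) *$A$ is maximal monotone, and for all $x\in\mathbb E$ and $\lambda>0$ there is $(z,w)\in\operatorname{Gr}A$ with $z+\lambda w=x$;*

(b) *if $\varepsilon\ge0$ and $H^\varepsilon(y)\ne\emptyset$, then $y\in\Omega$ and $G(y)+H^\varepsilon(y)\subseteq A^\varepsilon(y)$.*

### 2.2. Trials.

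Fix $\hat\sigma\in[0,1)$. We use the short name *trial* for the $\hat\sigma$-approximate Newton solutions of [15].

**DEFINITION 2.2.** *Let $\lambda>0$ and $x\in\mathbb E$. A trial at $(\lambda,x)$ is a triple $(y,u,\varepsilon)$ with $\varepsilon\ge0$ and*

$$u\in F_{x'}(y)+H^\varepsilon(y),\qquad \|\lambda u+y-x\|^2+2\lambda\varepsilon\le\hat\sigma^2\|y-x\|^2. \tag{2}$$

*Its displacement is $s:=\|y-x\|$, and its residual is $v:=u+F(y)-F_{x'}(y)$.*

Trials are supplied by a black-box, which may return any triple satisfying (2). The following estimate is that of [15, Lemma 3.3].

**LEMMA 2.3.** *Every trial at $(\lambda,x)$ satisfies*

$$v\in F(y)+H^\varepsilon(y)\subseteq T^\varepsilon(y),\qquad \|\lambda v+y-x\|^2+2\lambda\varepsilon\le\Big(\hat\sigma+\frac{L\lambda s}2\Big)^2s^2 .$$

*Proof.* The inclusions come from (2) and Proposition 2.1(b). The vector $(\lambda u+y-x,\sqrt{2\lambda\varepsilon})\in\mathbb E\times\mathbb R$ has norm at most $\hat\sigma s$. By (1), replacing $u$ with $v$ moves it by at most $L\lambda s^2/2$. ∎

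## 3. The inexact Newton proximal extragradient method.

This section recalls the method of [15] and proves its two rates. The parameters $0<\sigma_\ell<\sigma_u$ are required to satisfy

$$\sigma:=\hat\sigma+\sigma_u<1,\qquad \kappa:=\frac{(1-\hat\sigma)\sigma_u}{(1+\hat\sigma)\sigma_\ell}>1 .$$

Put $\alpha_-:=2\sigma_\ell/L$ and $\alpha_+:=2\sigma_u/L$. A trial is *short* if $\lambda s<\alpha_-$, *long* if $\lambda s>\alpha_+$, and *acceptable* otherwise.

**Inexact NPE Method:**

(0) Choose $x_0\in\mathbb E$ and put $k=1$.

(1) If $0\in T(x_{k-1}')$, **stop**.

(2) Find $\lambda_k>0$ and an acceptable trial $(y_k,u_k,\varepsilon_k)$ at $(\lambda_k,x_{k-1})$, with displacement $s_k$ and residual $v_k$.

(3) Put $x_k=x_{k-1}-\lambda_kv_k$, increase $k$ by one, and return to step 1.

**end**

Let $x^*$ be the zero of $T$ nearest to $x_0$, and let $d_0:=\|x_0-x^*\|$. We assume $d_0>0$, since otherwise the method stops at once. With $\Lambda_k:=\sum_{i=1}^k\lambda_i$, the ergodic triple is

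$$\bar y_k:=\sum_{i=1}^k\frac{\lambda_i}{\Lambda_k}y_i,\qquad \bar v_k:=\sum_{i=1}^k\frac{\lambda_i}{\Lambda_k}v_i,\qquad \bar\varepsilon_k:=\sum_{i=1}^k\frac{\lambda_i}{\Lambda_k}\big(\varepsilon_i+\langle v_i-\bar v_k,y_i-\bar y_k\rangle\big).$$

We also set

$$\eta_k:=1+\frac{\sigma}{\sqrt{1-\sigma^2}}\max_{i\le k}\sqrt{\frac{\lambda_i}{\Lambda_k}}\ \le\ \eta:=1+\frac\sigma{\sqrt{1-\sigma^2}} .$$

**THEOREM 3.1.** *Assume* (A.1)–(A.3)*, and suppose that $k\ge1$ iterations have been completed. Then:*

(a) *$v_i\in F(y_i)+H^{\varepsilon_i}(y_i)$ for all $i\le k$, and for some $i\le k$,*

$$\|v_i\|\le\frac{Ld_0^2}{2\sigma_\ell(1-\sigma)k},\qquad \varepsilon_i\le\frac{\hat\sigma^2Ld_0^3}{4\sigma_\ell(1-\sigma^2)^{3/2}k^{3/2}};$$

(b) *$\bar v_k\in T^{\bar\varepsilon_k}(\bar y_k)$, and*

$$\|\bar v_k\|\le\frac{Ld_0^2}{\sigma_\ell\sqrt{1-\sigma^2}\,k^{3/2}},\qquad 0\le\bar\varepsilon_k\le\frac{\eta_kLd_0^3}{\sigma_\ell\sqrt{1-\sigma^2}\,k^{3/2}}.$$

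*Proof.* Since $y_i-x_i=\lambda_iv_i+y_i-x_{i-1}$, acceptability and Lemma 2.3 give the inclusions in (a) together with

$$v_i\in T^{\varepsilon_i}(y_i),\qquad\|y_i-x_i\|^2+2\lambda_i\varepsilon_i\le\sigma^2s_i^2,\qquad\lambda_is_i\ge\alpha_-. \tag{3}$$

Expanding about the means, we have for all $z,w\in\mathbb E$

$$\sum_{i=1}^k\lambda_i\big(\varepsilon_i+\langle v_i-w,y_i-z\rangle\big)=\Lambda_k\big(\bar\varepsilon_k+\langle\bar v_k-w,\bar y_k-z\rangle\big). \tag{4}$$

The left side is nonnegative for $(z,w)\in\operatorname{Gr}T$, so $\bar v_k\in T^{\bar\varepsilon_k}(\bar y_k)$. Choosing $(z,w)\in\operatorname{Gr}T$ with $z+w=\bar y_k+\bar v_k$ gives $\bar\varepsilon_k\ge\|\bar y_k-z\|^2\ge0$.

For every $z\in\mathbb E$, step 3 and (3) yield

$$\begin{aligned}\|x_{i-1}-z\|^2-\|x_i-z\|^2&=s_i^2-\|y_i-x_i\|^2+2\lambda_i\langle v_i,y_i-z\rangle\\&\ge(1-\sigma^2)s_i^2+2\lambda_i\big(\varepsilon_i+\langle v_i,y_i-z\rangle\big).\end{aligned}$$

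Summing and using (4) with $w=0$, we obtain

$$\|x_k-z\|^2+(1-\sigma^2)\sum_{i=1}^ks_i^2+2\Lambda_k\big(\bar\varepsilon_k+\langle\bar v_k,\bar y_k-z\rangle\big)\le\|x_0-z\|^2. \tag{5}$$

First take $z=x^*$. The last term on the left is then nonnegative. The same argument applies to every earlier index, so

$$\|x_i-x^*\|\le d_0\quad(0\le i\le k),\qquad\sum_{i=1}^ks_i^2\le\frac{d_0^2}{1-\sigma^2}. \tag{6}$$

Hence $s_i^2\le d_0^2/((1-\sigma^2)k)$ for some $i\le k$. This proves (a), because (2) and (3) give

$$\|v_i\|\le\frac{(1+\sigma)s_i}{\lambda_i}\le\frac{(1+\sigma)s_i^2}{\alpha_-},\qquad \varepsilon_i\le\frac{\hat\sigma^2s_i^2}{2\lambda_i}\le\frac{\hat\sigma^2s_i^3}{2\alpha_-}.$$

Next take $z=\sum_{i=1}^k(\lambda_i/\Lambda_k)x_i$. By (6), both $\|x_0-z\|$ and $\Lambda_k\|\bar v_k\|=\|x_0-x_k\|$ are at most $2d_0$. By (3), (6), and the Cauchy–Schwarz inequality,

$$\|\bar y_k-z\|\le\sigma\sum_{i=1}^k\frac{\lambda_i}{\Lambda_k}s_i\le(\eta_k-1)d_0 .$$

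Thus (5) gives $2\Lambda_k\bar\varepsilon_k\le4d_0^2+4(\eta_k-1)d_0^2$, and we have

$$\|\bar v_k\|\le\frac{2d_0}{\Lambda_k},\qquad\bar\varepsilon_k\le\frac{2\eta_kd_0^2}{\Lambda_k}. \tag{7}$$

Finally, let $\beta:=\alpha_-\sqrt{1-\sigma^2}/d_0$. From (3), (6), and Hölder's inequality $k\le\Lambda_k^{2/3}(\sum_i\lambda_i^{-2})^{1/3}$, we get

$$\sum_{i=1}^k\lambda_i^{-2}\le\beta^{-2},\qquad\Lambda_k\ge\beta k^{3/2}. \tag{8}$$

Inserting (8) into (7) proves (b). ∎

Two comments are in order. First, part (b) is Theorem 3.6 of [15], and part (a) implies Theorem 3.5 of [15] because $\hat\sigma\le\sigma$ and $1-\sigma^2\ge1-\sigma$. Second, the ingredients of this section are known. Identity (4) underlies the transportation formula of [6], the one-step inequality is from [18], the comparison of the two weighted means is from [14], and (8) is from [15].

## 4. The search for the stepsize.

This section bounds the cost of step 2. Subsection 4.1 proves the geometric inequality and draws two consequences from it. Subsection 4.2 applies them to the search procedure of [15].

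### 4.1. Comparison of trials.

Let $(z,w)$ be any point in the graph of the linearized operator. Monotonicity says that the exact proximal point lies in the ball having the segment from $z$ to $x-\lambda w$ as a diameter. This is the firm nonexpansiveness of resolvents [13]. The next proof shows that a trial misses this ball by at most $\hat\sigma s$. When the ball is a single point, this is an error bound of Solodov and Svaiter [19]; see also [15, Lemma A.1].

**LEMMA 4.1.** *Consider a trial at $(\lambda,x)$ with displacement $s$. Let $(z,w)\in\operatorname{Gr}(F_{x'}+H)$, and put $a:=x-z$ and $b:=\lambda w$. Then*

$$\Big|\,s-\frac{\|a+b\|}2\,\Big|\le\frac{\|a-b\|}2+\hat\sigma s. \tag{9}$$

*Proof.* Let $d:=x-y$ and $r:=\lambda u-d$. By Proposition 2.1(b), $\langle\lambda u-\lambda w,y-z\rangle\ge-\lambda\varepsilon$. Since $\lambda u-\lambda w=r+d-b$ and $y-z=a-d$, this gives

$$\langle d-a,d-b\rangle\le\|r\|\,\|d-a\|+\lambda\varepsilon .$$

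Put $p:=\|d-(a+b)/2\|$ and $q:=\|a-b\|/2$. The left side equals $p^2-q^2$, and $\|d-a\|\le p+q$. Hence

$$(p+q)(p-q-\|r\|)\le\lambda\varepsilon\le\frac{(\hat\sigma s)^2-\|r\|^2}2\le\hat\sigma s\,(\hat\sigma s-\|r\|),$$

where we used (2) and its consequence $\|r\|\le\hat\sigma s$. If $p-q>\hat\sigma s$, each factor on the far left would exceed the corresponding nonnegative factor on the far right. Therefore $p\le q+\hat\sigma s$. As $\|d\|=s$, the triangle inequality gives (9). ∎

We apply this lemma at two points of the graph. Let $\gamma:=(1+\hat\sigma)/(1-\hat\sigma)$, so that $\kappa=\alpha_+/(\gamma\alpha_-)$.

**LEMMA 4.2.** *Let $s$ be the displacement of a trial at $(\lambda,x)$. Then:*

(a) *if $\tilde s$ is the displacement of a trial at $(t\lambda,x)$ with $t\ge1$, then $s\le\gamma\tilde s$ and $\tilde s\le\gamma ts$;*

(b) *$(1-\hat\sigma)s\le\|x-x^*\|+(L\lambda/2)\|x-x^*\|^2$.*

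*Proof.* (a) By Proposition 2.1(a), there is $(z,w)\in\operatorname{Gr}(F_{x'}+H)$ with $x-z=\lambda w$. For the trial at $(t\lambda,x)$ we have $b=ta$, so (9) reads

$$\|a\|\le(1+\hat\sigma)\tilde s,\qquad(1-\hat\sigma)\tilde s\le t\|a\| .$$

The same inequalities hold with $(s,1)$ in place of $(\tilde s,t)$. Eliminating $\|a\|$ proves (a).

(b) Since $-F(x^*)\in H(x^*)$, we may take $z=x^*$ and $w=F_{x'}(x^*)-F(x^*)$. Then (9) gives $(1-\hat\sigma)s\le\|a\|+\|b\|$, and (1) bounds $\|b\|$. ∎

### 4.2. The bracketing/bisection procedure.

The procedure of [15] is as follows.

**Bracketing/Bisection Procedure:**

**Input:** a point $x$ with $0\notin T(x')$, and a guess $\lambda^0>0$.

**Output:** a stepsize and an acceptable trial.

(1) Compute a trial at $(\lambda^0,x)$, with displacement $s^0$. If it is acceptable, **stop**. If it is short, put $[t_-,t_+]=[\lambda^0,\alpha_+/s^0]$. If it is long, put $[t_-,t_+]=[\alpha_-/s^0,\lambda^0]$.

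(2) Compute a trial at $(\lambda,x)$ with $\lambda=\sqrt{t_-t_+}$. If it is acceptable, **stop**. If it is short, put $t_-=\lambda$. If it is long, put $t_+=\lambda$. Repeat step 2.

**end**

Here $s^0>0$. Indeed, a trial with $y=x$ has $u=0$ and $\varepsilon=0$ by (2). It also has $x=x'$, because $y\in\Omega$. Its residual is then zero, and Lemma 2.3 gives $0\in T^0(x')=T(x')$, which is excluded.

**LEMMA 4.3.** *The procedure stops after at most*

$$3+\log_2\frac{\log\tau}{\log\kappa}\quad\text{trials, where}\quad\tau:=\max\Big\{\frac{\alpha_+}{\lambda^0s^0},\frac{\lambda^0s^0}{\alpha_-}\Big\}.$$

*Proof.* Since $\tau\ge\sqrt{\alpha_+/\alpha_-}\ge\sqrt\kappa$, the bound is at least $2$. We may thus assume that the first trial is rejected.

We claim that every bracket has ratio $R:=t_+/t_->\sqrt\kappa$. Apart from the one untested endpoint created in step 1, $t_-$ is the stepsize of a short trial and $t_+$ is that of a long trial. Call their displacements $s_-$ and $s_+$. Lemma 4.2(a) settles each of the three possible cases.

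- If both endpoints were tested, then $\alpha_+<t_+s_+\le\gamma R^2t_-s_-<\gamma R^2\alpha_-$, so $R^2>\kappa$.
- If $t_+=\alpha_+/s^0$ is untested, then $\lambda^0\le t_-$. Hence $s^0\le\gamma s_-<\gamma\alpha_-/t_-$, so $R>\kappa$.
- If $t_-=\alpha_-/s^0$ is untested, then $t_+\le\lambda^0$. Hence $\gamma s^0\ge s_+>\alpha_+/t_+$, so $R>\kappa$.

As $\kappa>1$, the claim follows.

The first bracket has $R=\tau$, and each rejection in step 2 halves $\log R$. After $j$ such rejections, the claim gives $2^{-j}\log\tau>\frac12\log\kappa$, that is, $j<1+\log_2(\log\tau/\log\kappa)$. The first trial and the accepted one add two to this count. ∎

Now fix tolerances $\bar\rho,\bar\varepsilon>0$. For $\lambda>0$, let $\zeta(\lambda)$ be the largest $\zeta>0$ such that

$$\Big(1+\hat\sigma+\frac{L\zeta}2\Big)\zeta\le\lambda^2\bar\rho,\qquad\hat\sigma^2\zeta^2\le2\lambda^3\bar\varepsilon. \tag{10}$$

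Explicitly, with the second entry read as $+\infty$ when $\hat\sigma=0$,

$$\zeta(\lambda)=\min\Big\{\frac{2\lambda^2\bar\rho}{1+\hat\sigma+\sqrt{(1+\hat\sigma)^2+2L\lambda^2\bar\rho}},\ \frac{\sqrt{2\lambda^3\bar\varepsilon}}{\hat\sigma}\Big\}.$$

Define also

$$M(\lambda):=\max\Big\{\frac{L\lambda d_0+(L\lambda d_0)^2/2}{2(1-\hat\sigma)\sigma_\ell},\ \frac{2\sigma_u}{L\zeta(\lambda)}\Big\}.$$

The next statement is Theorem 4.12 of [15], with the base of the outer logarithm made explicit.

**THEOREM 4.4.** *Assume* (A.1)–(A.3)*. Suppose that iteration $k$ of the NPE method runs the above procedure with $x=x_{k-1}$ and guess $\lambda_k^0$. Then at least one of the following holds:*

(a) *the procedure makes at most $3+\log_2\log M(\lambda_k^0)-\log_2\log\kappa$ black-box calls;*

(b) *its first trial $(y,u,\varepsilon)$ has residual $v\in F(y)+H^\varepsilon(y)\subseteq T^\varepsilon(y)$ with $\|v\|\le\bar\rho$ and $\varepsilon\le\bar\varepsilon$.*

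*Proof.* Write $\lambda=\lambda_k^0$ and $\psi=\lambda s^0$. Lemma 2.3 and (2) give the inclusions in (b) and

$$\lambda^2\|v\|\le\Big(1+\hat\sigma+\frac{L\psi}2\Big)\psi,\qquad2\lambda^3\varepsilon\le\hat\sigma^2\psi^2 .$$

If $\psi\le\zeta(\lambda)$, then (b) follows from (10). Otherwise $\alpha_+/\psi\le M(\lambda)$. Lemma 4.2(b) and the bound $\|x_{k-1}-x^*\|\le d_0$ from (6) also give $\psi/\alpha_-\le M(\lambda)$. Thus $\tau\le M(\lambda)$, and Lemma 4.3 yields (a). ∎

It remains to combine the theorems. We halt the method as soon as it meets a triple with

$$v\in T^\varepsilon(y),\qquad\|v\|\le\bar\rho,\qquad\varepsilon\le\bar\varepsilon. \tag{11}$$

The candidates are an exact solution found in step 1, the triple $(y,v,\varepsilon)$ of the first trial of each search, and the ergodic triple at the end of each iteration. From here on, the constants in $O(\cdot)$ depend only on $\hat\sigma$, $\sigma_\ell$, and $\sigma_u$. Put

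$$\Lambda^*:=\max\Big\{\frac{2d_0}{\bar\rho},\frac{2\eta d_0^2}{\bar\varepsilon}\Big\},\qquad B:=\log\log\Big(4+Ld_0+\frac1{L\bar\rho}+\frac1{L^2\bar\varepsilon}\Big).$$

**COROLLARY 4.5.** *Under* (A.1)–(A.3)*, and for any guesses $\lambda_k^0>0$, the method attains* (11) *within*

$$N:=\big\lceil(\Lambda^*/\beta)^{2/3}\big\rceil=O\Big(1+\max\Big\{\Big(\frac{Ld_0^2}{\bar\rho}\Big)^{2/3},\Big(\frac{Ld_0^3}{\bar\varepsilon}\Big)^{2/3}\Big\}\Big)$$

*iterations. Each iteration with $\lambda_k^0=1$ makes $O(B)$ black-box calls.*

*Proof.* By (7), the ergodic triple satisfies (11) once $\Lambda_k\ge\Lambda^*$. By (8), this happens no later than $k=N$. The formula for $\zeta$ and the inequality $\sqrt t\le1+t$ give

$$M(\lambda)=O\Big(1+(L\lambda d_0)^2+\frac1{L\lambda^2\bar\rho}+\frac1{L^2\lambda^3\bar\varepsilon}\Big). \tag{12}$$

Now apply Theorem 4.4 with $\lambda_k^0=1$. ∎

The summary at the end of section 4 of [15] differs from this corollary in two respects. First, its double logarithm contains $\bar\varepsilon^{-1}$ in place of $(L^2\bar\varepsilon)^{-1}$. That form follows from ours when $\bar\rho\le1$, since then $(L^2\bar\varepsilon)^{-1}\le(L\bar\rho)^{-2}\bar\varepsilon^{-1}$. Second, it writes the inclusion as $v\in F(y)+H^\varepsilon(y)$, although the ergodic theorem on which it relies gives only $v\in T^\varepsilon(y)$. We do not claim the stronger inclusion within $N$ iterations. Theorem 3.1(a) provides it with $Ld_0^2/\bar\rho$ in place of $(Ld_0^2/\bar\rho)^{2/3}$.

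## 5. Final remark.

With unit guesses, Corollary 4.5 bounds the total number of calls by $O(NB)$. The multiplicative cost of the search is removed in [2, 9] by designing other methods. Lemma 4.2(a) shows that the original method achieves this as well if each search starts at the previous stepsize. The idea of amortizing a warm-started search is taken from the backtracking scheme of Jiang and Mokhtari [9].

**PROPOSITION 5.1.** *Assume* (A.1)–(A.3)*, and take $\lambda_1^0=1$ and $\lambda_k^0=\lambda_{k-1}$ for $k\ge2$. Then the method attains* (11) *with $O(N+B)$ black-box calls in total.*

*Proof.* Let $K\le N$ be the iteration in which the method halts. The first iteration makes $O(B)$ calls, so assume $K\ge2$. Since the method did not halt earlier, $\Lambda_{K-1}<\Lambda^*\le\beta N^{3/2}$. Put $\mu:=\beta\sqrt N$. From (8) and the inequality $|\log t|\le t+t^{-2}$ for $t>0$, we get

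$$\sum_{k<K}\Big|\log\frac{\lambda_k}\mu\Big|\le\frac{\Lambda_{K-1}}\mu+\frac{\mu^2}{\beta^2}\le2N .$$

For $2\le k<K$, let $t_k:=\max\{\lambda_k/\lambda_{k-1},\lambda_{k-1}/\lambda_k\}$. The triangle inequality then gives $\sum_k\log t_k\le4N$.

Apply Lemma 4.2(a) to the first and the accepted trials of such an iteration. It shows that $\lambda_k^0s^0$ and $\lambda_ks_k\in[\alpha_-,\alpha_+]$ differ by a factor of at most $\gamma t_k^2$. Hence $\tau\le\gamma t_k^2\alpha_+/\alpha_-$, and by Lemma 4.3 the iteration makes $O(1+\log t_k)$ calls. Together, these iterations make $O(N)$ calls.

In iteration $K$, the guess satisfies $\beta\le\lambda_{K-1}\le\beta N^{3/2}$, by (8) and the bound on $\Lambda_{K-1}$. Since $L\beta d_0=2\sigma_\ell\sqrt{1-\sigma^2}$, (12) gives

$$M(\lambda_{K-1})=O\Big(N^3+\frac{Ld_0^2}{\bar\rho}+\frac{Ld_0^3}{\bar\varepsilon}\Big)=O(N^3).$$

By Theorem 4.4, this iteration also makes $O(N)$ calls. ∎

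## Appendix.

Proposition 2.1 rests on four textbook facts about operators on $\mathbb E$; see [17, Chapter 12].

(i) If $H$ is maximal monotone, then $C=\operatorname{cl}\operatorname{Dom}H$ is convex and its relative interior lies in $\operatorname{Dom}H$.

(ii) If $G$ is continuous and monotone on a nonempty closed convex set $C$ with normal cone operator $N_C$, then $G+N_C$ is maximal monotone.

(iii) The sum of two maximal monotone operators is maximal monotone if the relative interiors of their domains meet.

(iv) If $A$ is maximal monotone and $\lambda>0$, then $I+\lambda A$ is onto (Minty [13]).

*Proof of Proposition* 2.1. The map $F_{x'}$ is monotone on $\Omega$. To see this, take $y,z\in\Omega$, write the monotonicity inequality for $F$ at $x'+t(y-x')$ and $x'+t(z-x')$, divide by $t^2$, and let $t\downarrow0$. Thus $G$ is continuous and monotone on $\Omega$ in both cases.

(a) Let $C=\operatorname{cl}\operatorname{Dom}H\subseteq\Omega$. By (i)–(iii), $G+N_C+H$ is maximal monotone. It equals $A$, because $N_C+H$ is a monotone extension of $H$ and so coincides with $H$. Now apply (iv).

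(b) Let $h\in H^\varepsilon(y)$. By (iv), write $y=z_\lambda+\lambda w_\lambda$ with $w_\lambda\in H(z_\lambda)$. The definition of $H^\varepsilon$ gives

$$\|y-z_\lambda\|^2\le\lambda\big(\|h\|\,\|y-z_\lambda\|+\varepsilon\big).$$

Hence $z_\lambda\to y$ as $\lambda\downarrow0$, and $y\in\Omega$ (a fact due to [7]). For $(z,w)\in\operatorname{Gr}H$, adding $\langle G(y)-G(z),y-z\rangle\ge0$ to $\langle h-w,y-z\rangle\ge-\varepsilon$ shows that $G(y)+h\in A^\varepsilon(y)$. ∎
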